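# Exact Polynomial Convergence Rates of Markov Processes from Their Stationary Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an ergodic Markov process, reversible or not, converges in total variation at rate $O(t^{-a})$ from almost every starting point if and only if its mixing time, as a function of the starting point, has stationary tail $O(t^{-a})$. It follows that the order given by a drift condition can be upgraded using only the tails of the target $\pi$. We then consider samplers with a self-similar limit at infinity, which cover distance $R$ in time $R^z$. If $\pi$ is regularly varying, and mild growth and minorisation conditions hold, then no drift function is needed: from almost every starting point, the distance to stationarity is asymptotic to an identified constant times $\pi(|x|>t^{1/z})$. This gives exact asymptotics for several Metropolis, Hamiltonian and piecewise deterministic algorithms on smooth regularly varying targets without symmetry.

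## 1. Introduction.

Markov chain Monte Carlo (MCMC) algorithms with heavy-tailed targets typically converge at polynomial rates. The standard way to bound such rates is to find a function $V$ with $\mathcal AV\le -cV^{1-\alpha}$ outside a small set, where $\mathcal A$ is the generator and $0<\alpha<1$. This yields polynomial order $(1-\alpha)/\alpha$ [8, 12, 14]. To get the true order in this way, one needs a nearly optimal $V$, which can be very hard to find.

Roberts and Rosenthal [21] met this difficulty for the Bouncy Particle sampler on a $d$-dimensional t-distribution with $r$ degrees of freedom. For $d=1$ they found the exact order $r$ (see also [24]). For large $d$ and $r>(2\pi-1)d$, a carefully chosen drift function gave an order of size $(r+d)/\sqrt d$, far below their upper limit $r$. They also remarked that their refresh rate $s/|x|$ makes the process self-similar. Here we show that this gap and this remark both lead to general theorems.

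Our first result is that *the drift function need not be nearly optimal*. A drift condition with any $\alpha>0$ gives order $a$ whenever $\pi(V^\alpha>t)=O(t^{-a})$, and in discrete time this criterion is also necessary (Corollary 4). Underlying this is a characterisation of the polynomial rate of any ergodic process (Theorem 2). Since the tails of $\pi$ are usually known in MCMC, the extra hypothesis is easy to check. In [21], for example, $V^\alpha$ is comparable to $|x|$, so the drift inequality proved there already implies order $r$.

Our second result is that *asymptotically self-similar samplers need no drift function at all*. Suppose $\pi$ is regularly varying with index $r$, and the process, rescaled by $R$ in space and $R^z$ in time, has a self-similar limit. Under a growth bound and two minorisation conditions, stationarity forces this limit to reach the origin at a finite time $\zeta$, and

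$$\|P^t(x,\cdot)-\pi\|_{TV}\ \sim\ \mathbf E[\zeta^{r/z}]\ \pi(|x|>t^{1/z})$$

(Theorem 5). No hypothesis concerns the sign of a drift. Both results hold for $\pi$-almost every starting point, whereas the classical drift bounds hold for every starting point. We do not track dependence on dimension.

Several ingredients have precedents. Discarding a set of small stationary mass is the idea behind weak Poincaré inequalities [22] and the "large sets" of [25]. For reversible chains, and for diffusions with a local Poincaré inequality, [2, 3] combine a drift function with its stationary tails to obtain $L^2$ bounds. These are the closest results to Corollary 4 that we know. They rely on a Dirichlet form, and the hypocoercive bounds for piecewise deterministic processes in [1] are not sharp. The link between mixing rates and regeneration times is classical [4], and Section 5 is a version of Rogozin's renewal estimate [23]. Fluid limits were applied to MCMC in [11], where stability of the limit is a condition to be verified. Kamatani [16] combined scale invariance with regular variation to prove geometric ergodicity of a particular reversible kernel. General lower bounds, based on further drift functions, are developed in [5, 6].

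The plan is as follows. Section 2 proves the general characterisation (Theorem 2) and the improved drift criterion (Corollary 4). Section 3 treats self-similar samplers (Theorem 5), and Section 4 applies this to specific algorithms (Theorems 7 and 8). Sections 5 and 6 contain two auxiliary computations.

## 2. Convergence Rates from Stationary Tails.

Let $\{X_t\}$ be a Markov process on a Polish space $\mathcal X$, with transition probabilities $P^t$ and stationary distribution $\pi$. Time may be discrete or continuous. In continuous time we assume right-continuous paths and the strong Markov property. We write $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$, which is half the norm used in [21], and

$$\beta(t)\ :=\ \int\|P^t(x,\cdot)-\pi\|_{TV}\ \pi(dx).$$

The integrand is non-increasing in $t$. Call the process *ergodic* if $\beta(t)\to0$. In that case $\lambda P^t\to\pi$ in total variation for every probability measure $\lambda\ll\pi$.

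A *doubling rate* is a positive function $h$ which decreases to $0$ and satisfies $h(t)\le D\,h(2t)$ for some constant $D$. The main example is $h(t)=(1+t)^{-a}$.

Call a measurable $T:\mathcal X\to[0,\infty]$ an *overlap time* if there is $\kappa\in(0,1]$ with

$$\|P^s(x,\cdot)-P^s(y,\cdot)\|_{TV}\ \le\ 1-\kappa\qquad\text{whenever } s\ge\max(T(x),T(y)).$$

One example, with $\kappa=1/2$, is the mixing time

$$T_{\rm mix}(x)\ :=\ \min\{n\in\mathbf N:\|P^n(x,\cdot)-\pi\|_{TV}\le1/4\}.$$

In general, however, $\kappa$ may be arbitrarily small.

**Proposition 1.** *If $T$ is an overlap time with constant $\kappa$, then for all times $s$ and $t$,*

$$\beta(t+s)\ \le\ (1-\kappa)\,\beta(t)+2\kappa\,\pi(T>s).\tag{1}$$

*Hence, if $\pi(T>t)=O(h(t))$ for a doubling rate $h$, then $\beta(t)=O(h(t))$.*

**Proof.** Fix $x$, and let $\Delta^+-\Delta^-$ be the Jordan decomposition of $P^t(x,\cdot)-\pi$. Both parts have mass $e:=\|P^t(x,\cdot)-\pi\|_{TV}$. If $e>0$, then

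$$P^{t+s}(x,\cdot)-\pi\ =\ \frac1e\iint\big[P^s(y,\cdot)-P^s(y',\cdot)\big]\,\Delta^+(dy)\,\Delta^-(dy').$$

With $B=\{T>s\}$, the integrand has norm at most $1-\kappa+\kappa\mathbf 1_B(y)+\kappa\mathbf 1_B(y')$. Since $\Delta^+\le P^t(x,\cdot)$ and $\Delta^-\le\pi$,

$$\|P^{t+s}(x,\cdot)-\pi\|_{TV}\ \le\ (1-\kappa)e+\kappa P^t(x,B)+\kappa\,\pi(B).$$

This also holds if $e=0$. Integrating over $x\sim\pi$ and using stationarity gives (1).

Iterating (1) gives $\beta(t+ks)\le(1-\kappa)^k\beta(t)+2\pi(T>s)$. Fix $k$ with $(1-\kappa)^kD\le1/2$, and let $b_j=\beta(k2^j)/h(2^j)$. Taking $s=2^j$ and $t=k2^j$,

$$b_{j+1}\ \le\ \tfrac12\,b_j+2D\,\pi(T>2^j)/h(2^j).$$

So $\{b_j\}$ is bounded. The claim follows since $\beta$ is monotone and $h$ is doubling. ∎

To treat individual starting points we use regenerations. Call $C$ *small* if $\pi(C)>0$ and $P^{t_0}(x,\cdot)\ge\epsilon\nu$ for all $x\in C$, for some $t_0,\epsilon>0$ and probability measure $\nu$. Stationarity then gives $\pi\ge\epsilon\pi(C)\,\nu$.

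An ergodic process has a small set $C$ with $t_0$ equal to an integer $n_0$. (Apply [20, Theorem 5.2.2] on an absorbing set of full measure from which the process converges.) Let $Q=P^{n_0}$ and $N(x,\cdot)=Q(x,\cdot)-\epsilon\mathbf 1_C(x)\nu$. We regard each step of the $Q$-chain from $C$ as being, with probability $\epsilon$, a *regeneration*, i.e. a fresh draw from $\nu$. Let $\tau_*\ge1$ be the index of the first regeneration, so that $N$ is the kernel of the $Q$-chain killed at $\tau_*$. Set

$$p_n:=\mathbf P_\pi(\tau_*>n),\qquad q_n:=\mathbf P_\nu(\tau_*>n).$$

Lemma 9 below shows that if $\beta(t)=O(h(t))$ for a doubling rate $h$, then

$$p_n=O(h(n)),\qquad q_n=O(h(n)/n),\qquad \pi=\epsilon\pi(C)\sum_{j\ge0}\nu N^j,\tag{2}$$

and

$$\|Q^n(x,\cdot)-\pi\|_{TV}\ =\ p_n+o(h(n))\qquad\text{for $\pi$-a.e. }x.\tag{3}$$

**Theorem 2.** *For an ergodic process and a doubling rate $h$, the following are equivalent:*

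*(a) some overlap time satisfies $\pi(T>t)=O(h(t))$;*

*(b) $\pi(T_{\rm mix}>t)=O(h(t))$;*

*(c) $\beta(t)=O(h(t))$;*

*(d) $\|P^t(x,\cdot)-\pi\|_{TV}=O(h(t))$ for $\pi$-a.e. $x$.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Proposition 1. Markov's inequality gives $\pi(T_{\rm mix}>n)\le4\beta(n)$, so (c) implies (b). Also (c) implies (d), by (2) and (3).

Finally, assume (d), and let $\hat P$ be the time reversal of $P^1$. Since $\beta(n)$ is the distance between $\pi\otimes\pi$ and the stationary law of $(X_0,X_n)$, it is the same for $\hat P$ as for $P$. So there are a set $A$ with $\pi(A)>0$, and constants $M$ and $u$, such that all $x\in A$ satisfy

$$\|P^n(x,\cdot)-\pi\|_{TV}\le Mh(n)\ \text{ for all }n,\qquad \|\hat P^u(x,\cdot)-\pi\|_{TV}\le1/4.$$

Let $S(y)$ be the least $n$ with $\hat P^n(y,A)\ge\pi(A)/2$. For $s\ge S(y)+u$, the measure $\hat P^s(y,\cdot)$ dominates $\pi(A)/2$ times a probability measure within $1/4$ of $\pi$. Hence $S+u$ is an overlap time for $\hat P$, with $\kappa=\pi(A)/4$. For $B=\{S>n\}$,

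$$\pi(A)\big[\pi(B)-Mh(n)\big]\ \le\ \int_AP^n(x,B)\,\pi(dx)\ =\ \int_B\hat P^n(y,A)\,\pi(dy)\ \le\ \tfrac12\pi(A)\pi(B).$$

Thus $\pi(S>n)\le2Mh(n)$, and Proposition 1 applied to $\hat P$ gives (c). ∎

To find an overlap time, it suffices to bound the *median* of a hitting time $\tau_C:=\inf\{t\ge0:X_t\in C\}$. In the next two results, $C$ is any small set, assumed closed if time is continuous.

**Lemma 3.** *Suppose the process is ergodic, and $\mathbf P_x(\tau_C\le S(x))\ge1/2$ for all $x$, where $S:\mathcal X\to[0,\infty]$ is measurable. For each $\eta>0$ there is $u<\infty$ such that, whenever $s\ge S(x)+u$, we have $P^s(x,\cdot)\ge\frac\epsilon2\mu$ for some probability measure $\mu$ with $\|\mu-\pi\|_{TV}\le\eta$. In particular, taking $\eta=1/4$, the function $S+u$ is an overlap time.*

**Proof.** Since $\nu\ll\pi$, we can choose $u\ge t_0$ with $\|\nu P^{u-t_0}-\pi\|_{TV}\le\eta$. By the strong Markov property,

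$$P^s(x,\cdot)\ \ge\ \epsilon\,\mathbf E_x\big[\nu P^{s-\tau_C-t_0};\ \tau_C\le S(x)\big].$$

Take $\mu$ to be the normalisation of the right-hand side. ∎

For $V:\mathcal X\to[1,\infty]$ and $c,\alpha>0$, we say that

$$\mathcal AV\ \le\ -c\,V^{1-\alpha}\qquad\text{off }C\tag{4}$$

if $Z_t:=V(X_{t\wedge\tau_C})+c\int_0^{t\wedge\tau_C}V(X_u)^{1-\alpha}du$ is a right-continuous supermartingale whenever $V(X_0)<\infty$. In discrete time the integral is a sum and $\mathcal A=P-I$. We allow $\alpha\ge1$, where the classical theorems give no rate.

**Corollary 4.** *Let the process be ergodic, and let $a>0$. If (4) holds for some $\alpha>0$, and $\pi(V^\alpha>t)=O(t^{-a})$, then*

$$\|P^t(x,\cdot)-\pi\|_{TV}=O(t^{-a})\qquad\text{for $\pi$-a.e. }x.$$

*Conversely, in discrete time, this conclusion implies that such $V$, $\alpha$, $c$ and $C$ exist.*

**Proof.** If $\alpha<1$, then concavity gives $\mathcal A(V^\alpha)\le-c\alpha$ off $C$, by Jensen's inequality in discrete time and Itô's formula in continuous time. So we may assume $\alpha\ge1$. With probability at least $1/2$ we have $\sup_tZ_t\le2V(x)$. On this event, $V(X_u)\le2V(x)$ before time $\tau_C$, and hence $c\,\tau_C\,(2V(x))^{1-\alpha}\le2V(x)$. So Lemma 3 applies with $S=(2V)^\alpha/c$, and Theorem 2 gives the rate.

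For the converse, take $C$ as in (2). Since $\tau_C\le n_0\tau_*$, Theorem 2 and (2) give $\mathbf P_\pi(\tau_C>n)=O(n^{-a})$. Fix $0<\gamma<\min(a,1)$, and let $V(x)=\mathbf E_x(1+\tau_C)^\gamma$. For $x\notin C$, concavity and then Jensen's inequality give

$$PV(x)\ =\ \mathbf E_x\tau_C^\gamma\ \le\ V(x)-\gamma\,\mathbf E_x(1+\tau_C)^{\gamma-1}\ \le\ V(x)-\gamma V(x)^{1-1/\gamma}.$$

This is (4) with $\alpha=1/\gamma$. Finally, with $W=(1+\tau_C)^\gamma$,

$$\pi(V>2u)\ \le\ u^{-1}\mathbf E_\pi[W;\,W>u]\ =\ O(u^{-a/\gamma}),$$

which is the required tail bound. ∎

**Remark.** The classical drift condition implies $\pi(V^{1-\alpha})<\infty$. Thus the classical order $(1-\alpha)/\alpha$ is what Corollary 4 gives when the tail of $V$ is estimated by Markov's inequality. The restriction to almost every $x$ is needed in Theorem 2, since one can always add a state of zero stationary mass which jumps far into the tails.

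**Remark.** Bounds in $f$-norm follow for warm starts. If $\lambda\le M\pi$, then $\|\lambda P^t-\pi\|_{TV}\le M\beta(t)$ and $|\lambda P^t-\pi|\le M\pi$. So for any $u>0$,

$$\|\lambda P^t-\pi\|_f\ \le\ 2Mu\,\beta(t)+M\pi(f\mathbf 1_{f>u}).$$

If $\beta=O(h)$ and $\pi(f>u)=O(u^{-1/p})$ with $0<p<1$, then $u=h(t)^{-p}$ gives the rate $O(h(t)^{1-p})$.

## 3. Convergence Rates of Self-Similar Samplers.

Suppose now that each state $x$ has a measurable radius $|x|\ge0$ and direction $\theta(x)$, where $\theta(x)$ lies in a compact metric space $\Theta$. The direction may include a velocity. Let $E=(0,\infty)\times\Theta$, and write $x/R=(|x|/R,\theta(x))$. For $y=(\rho,\theta)\in E$, write $|y|=\rho$ and $uy=(u\rho,\theta)$. Let $\bar\pi(R)=\pi(|x|>R)$. We make the following assumptions, for some $r,z>0$.

**(A1) Regular variation.** There is a probability measure $\sigma$ on $\Theta$ such that, on each set $\{|y|>\delta\}$ with $\delta>0$, the measures $m_R:=\pi(x/R\in\cdot)/\bar\pi(R)$ converge weakly as $R\to\infty$ to $m:=r\rho^{-r-1}d\rho\,\sigma(d\theta)$.

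**(A2) Small balls.** The ball $\{|x|\le R\}$ is small for all large $R$.

**(A3) Growth.** There are $\gamma>0$ and $B\ge1$ with $\mathbf E_x|X_t|^\gamma\le B(|x|^z+t)^{\gamma/z}$ for all $x$ and all $t\ge1$.

**(A4) Self-similar limit.** There is a Markov process $Y$ on $E$, càdlàg up to its lifetime $\zeta$, with $\liminf_{t\uparrow\zeta}|Y_t|=0$ whenever $\zeta<\infty$. For $u>0$, the law of $\{uY_{t/u^z}\}$ under $\mathbf P_y$ is $\mathbf P_{uy}$. Whenever $R\to\infty$, $x_R/R\to y$ and $t_R/R^z\to t>0$,

$$\liminf\ \mathbf P_{x_R}(X_{t_R}/R\in O)\ \ge\ \mathbf P_y(Y_t\in O,\ t<\zeta)\qquad\text{for all open }O\subseteq E.$$

**(A5) The unit sphere is petite for $Y$.** There are $M>1$ and a measure $\nu_0$ with $\nu_0(|y|\ne1)>0$ such that, for all $|y|=1$,

$$\mathbf E_y\int_0^{M\wedge\tau}\mathbf 1(Y_t\in\cdot)\,dt\ \ge\ \nu_0,$$

where $\tau$ is the exit time from $\{1/M<|y|<M\}$.

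The minorisation constants in (A2) may depend arbitrarily on $R$, and (A4) asks only for weak convergence away from the origin.

**Theorem 5.** *Under (A1)–(A5), we have $\mathbf P_y(\zeta<\infty)=1$ for all $y$. The constant*

$$c_*\ :=\ \int\mathbf E_{(1,\theta)}\big[\zeta^{r/z}\big]\,\sigma(d\theta)$$

*is positive and finite, and for $\pi$-a.e. $x$,*

$$\|P^t(x,\cdot)-\pi\|_{TV}\ \sim\ c_*\,\bar\pi(t^{1/z}),\qquad t\to\infty.\tag{5}$$

*In particular, the polynomial order is exactly $r/z$. Assumption (A5) can be omitted if it is known that $\mathbf P_y(\zeta<\infty)=1$ for all $y$.*

**Proof.** The process is ergodic. Indeed, by (A2), a function equal to a suitable constant on $\{|x|\le R\}$ and to $\infty$ elsewhere is an overlap time. So (1) gives $\lim_t\beta(t)\le2\bar\pi(R)$ for all large $R$.

The skeleton $Q=P^{n_0}$ satisfies the same assumptions, with $\zeta$ replaced by $\zeta/n_0$. Since $\bar\pi$ is regularly varying and the left side of (5) is monotone, it suffices to treat this skeleton. So we assume discrete time and $n_0=1$.

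We will use the following form of Fatou's lemma. Suppose $\liminf\mu_R(O)\ge\mu(O)$ for all open $O$, and $f_R,f\ge0$ satisfy $\liminf f_R(y_R)\ge f(y)$ whenever $y_R\to y$. Then $\liminf\mu_R(f_R)\ge\mu(f)$. To see this, apply monotone convergence to the lower semicontinuous envelopes of $\inf_{R\ge k}f_R$. The same argument covers functions of the state $x$, by taking the infimum over states with $x/R=y$.

*Step 1: the limit is absorbed.* Let $f\ge0$ be continuous with compact support in $E$, and set $f(Y_t)=0$ for $t\ge\zeta$. By stationarity,

$$m_R(f)\ =\ \bar\pi(R)^{-1}\int\mathbf E_xf(X_{\lfloor tR^z\rfloor}/R)\,\pi(dx).$$

So (A1), (A4) and Fatou's lemma give

$$\int\mathbf E_yf(Y_t)\,m(dy)\ \le\ m(f).\tag{6}$$

By Lemma 10 below, (6) and (A5) imply that $\zeta<\infty$ a.s. This is our only use of (A5).

*Step 2: the chain descends.* We claim that if $x_R/R\to y$ and $\delta,t>0$, then

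$$\liminf\ \mathbf P_{x_R}\big(|X_n|<\delta R\text{ for some }n\le tR^z\big)\ \ge\ \mathbf P_y(\zeta\le t).\tag{7}$$

By the Markov property and Fatou's lemma, the inequality in (A4) extends to products of open sets at finitely many times. Decreasing $\delta$, we may assume that it is not an atom of $|Y_u|$ for any rational $u$. On $\{\zeta\le t\}$ there is a rational $u\in(0,\zeta)$ with $|Y_u|<\delta$. Given rationals $0<u_1<\dots<u_k<t$, apply the extended inequality to the disjoint events

$$\{|Y_{u_1}|>\delta,\ \ldots,\ |Y_{u_{j-1}}|>\delta,\ |Y_{u_j}|<\delta\},\qquad j\le k.$$

Summing over $j$ and exhausting the rationals proves (7).

*Step 3: the median return time is $O(|x|^z)$.* Fix a direction $\theta$ and $\eta>0$. Choose $M$ so large that $\mathbf P_{(1,\theta)}(\zeta>M^z)<\eta$ and $b:=1/\log M\le\gamma/2$. Starting from $x$, let $\tau'$ be the first time that $|X_n|<|x|/M$, truncated at $\lfloor(M|x|)^z\rfloor$.

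By (7), if $|x|$ is large and $\theta(x)$ is near $\theta$, then $|X_{\tau'}|<|x|/M$ with probability at least $1-\eta$. On the complementary event, $\tau'$ equals the deterministic truncation time. So Cauchy–Schwarz, Jensen's inequality and (A3) give

$$\mathbf E_x\big(|X_{\tau'}|/|x|\big)^b\ \le\ M^{-b}+\eta^{1/2}(2^{\gamma/z}B)^{1/2}M^b\ =\ e^{-1}+e\,(2^{\gamma/z}B\eta)^{1/2}.$$

We take $\eta$ small enough that this is at most $1/2$.

Now cover $\Theta$ by finitely many such neighbourhoods, and use Jensen's inequality to pass to the smallest of the exponents $b$. We obtain constants $b,L_0,R_0>0$ and $\lambda<1$, and a stopping rule $\tau'$, with

$$\tau'\le L_0|x|^z,\qquad \mathbf E_x|X_{\tau'}|^b\le\lambda|x|^b,\qquad\text{for }|x|>R_0.$$

This is a state-dependent drift condition, as in [20, Chapter 19]. Apply the rule repeatedly, giving times $\tau'_k$, until $|X_{\tau'_k}|\le R_0$. Up to then, $\lambda^{-k}|X_{\tau'_k}|^b$ is a supermartingale, so with probability at least $1/2$ it never exceeds $2|x|^b$. On that event the ball of radius $R_0$ is reached by time

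$$L_0|x|^z\sum_{k\ge0}(2\lambda^k)^{z/b}.$$

By Lemma 3, there is $L$ such that $L(1+|x|)^z$ is an overlap time. Hence Proposition 1, (2) and (3) apply with the doubling rate $h(t)=\bar\pi(t^{1/z})$. Also, $\mathbf P_x(\tau_*\le n)\ge\epsilon P^{n-1}(x,C)$, where $C$ is the regeneration set. So Lemma 3 with $\eta=\pi(C)/2$ gives, after increasing $L$, some $\kappa>0$ with

$$\mathbf P_x\big(\tau_*\le L(1+|x|)^z\big)\ \ge\ \kappa\qquad\text{for all }x.\tag{8}$$

By (3), it remains to show that $p_n\sim c_*h(n)$. From now on, let $R=n^{1/z}$.

*Step 4: starting points at distance of order $R$.* We claim that if $x_R/R\to y$, then

$$\mathbf P_y(\zeta>1)\ \le\ \liminf\mathbf P_{x_R}(\tau_*>n)\ \le\ \limsup\mathbf P_{x_R}(\tau_*>n)\ \le\ \mathbf P_y(\zeta\ge1).\tag{9}$$

Since $\nu P^i\le\pi/(\epsilon\pi(C))$ for all $i$, we have $\mathbf P_{x_R}(\tau_*\le n,\ |X_n|>\delta R)\to0$. The first inequality then follows from (A4) with $O=\{|y|>\delta\}$, on letting $\delta\to0$.

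For the last inequality, let $j\ge\max(1,|x|^z)$ and $\Lambda\ge1$ be integers. By (A3) and Markov's inequality, $\mathbf P_x(L(1+|X_j|)^z>\Lambda j)\le B'\Lambda^{-\gamma/z}$ for a constant $B'$. So (8) gives

$$\mathbf P_x\big(\tau_*>(1+\Lambda)j\big)\ \le\ (1-\kappa)\,\mathbf P_x(\tau_*>j)+B'\Lambda^{-\gamma/z}.$$

Iterating this shows that the laws of $\tau_*/(1+|x|)^z$ under $\mathbf P_x$ are tight, uniformly in $x$. Now apply (7) with $t<1$, and use the Markov property on entering the ball of radius $\delta R$. Letting $\delta\to0$ gives $\limsup\mathbf P_{x_R}(\tau_*>n)\le\mathbf P_y(\zeta>t)$. Letting $t\uparrow1$ proves (9).

By self-similarity, $\mathbf P_y(\zeta=1)=0$ for $m$-a.e. $y$. So (9) and (A1) give

$$\frac1{h(n)}\int_{|x|>\delta R}\mathbf P_x(\tau_*>n)\,\pi(dx)\ \longrightarrow\ \int_{|y|>\delta}\mathbf P_y(\zeta>1)\,m(dy).\tag{10}$$

*Step 5: nearer starting points.* By (8), the expected time spent in $\{|x|\le\delta R\}$ before $\tau_*$ is at most $H:=[L(1+\delta R)^z+1]/\kappa$, from any initial state. Using the formula for $\pi$ in (2), and splitting the sum at $k=\lceil\eta n\rceil$,

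$$\int_{|x|\le\delta R}\mathbf P_x(\tau_*>n)\,\pi(dx)\ \le\ \sum_{j\ge0}\mathbf P_\nu\big(|X_j|\le\delta R,\ \tau_*>j+n\big)\ \le\ k\,q_n+q_kH.$$

By (2), for large $n$ this is at most $(c_1\eta+c_\eta\delta^z)\,h(n)$, where $c_1$ is independent of $\eta$, and both constants are independent of $\delta$. Let $\delta\to0$ and then $\eta\to0$. Together with (10), this gives

$$\frac{p_n}{h(n)}\ \longrightarrow\ \int\mathbf P_y(\zeta>1)\,m(dy)\ =\ \iint\mathbf P_{(1,\theta)}(\rho^z\zeta>1)\,r\rho^{-r-1}d\rho\,\sigma(d\theta)\ =\ c_*.$$

The limit is finite by (2), and positive since $\zeta>0$. ∎

## 4. Convergence Rates of Specific Algorithms.

In this section $E$ is $\mathbf R^d\setminus\{0\}$, or its product with the unit sphere of velocities. Let $\mathcal A_R$ be the generator of the rescaled process. In discrete time this means $\mathcal A_Rf(y)=R^z[\mathbf E_{Ry}f(X_1/R)-f(y)]$. Assumption (A4) can be checked by a standard argument.

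**Lemma 6.** *Let $\mathcal A_\infty$ be a Lévy-type operator without killing, homogeneous of degree $-z$, which maps $C_c^\infty(E)$ into $C(E)$. Suppose its martingale problem is well posed up to the exit time from each annulus. If $\mathcal A_Rf\to\mathcal A_\infty f$ locally uniformly for all $f\in C_c^\infty(E)$, then (A4) holds, with $Y$ the minimal process generated by $\mathcal A_\infty$.*

**Proof.** Self-similarity follows from uniqueness. Applying $\mathcal A_\infty$ to a bump function shows that, from the unit sphere, $Y$ stays in $\{1/2<|y|<2\}$ for a fixed time with probability at least $1/2$. By scaling, it cannot leave all annuli in finite time while staying away from the origin.

Next, take $\chi\in C_c(E)$ with $0\le\chi\le1$ and $\chi=1$ on a given open annulus. Slow the rescaled process by the factor $\chi$; in discrete time, hold it with probability $1-\chi$. The generators now converge uniformly to $\chi\mathcal A_\infty$. By [10, Sections 3.9 and 4.8], the laws are tight on the one-point compactification of $E$, and every limit solves the martingale problem for $\chi\mathcal A_\infty$. Each limit therefore agrees with $Y$ until it leaves the annulus. Apply the portmanteau theorem to paths which stay inside the annulus up to time $t$, and then enlarge the annulus. ∎

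Our first application covers diffusive chains in general. Write $\hat x=x/|x|$ and $\Delta=X_1-X_0$.

**Theorem 7.** *Consider a Markov chain on $\mathbf R^d$, with $d\ge2$, which satisfies (A1) and (A2) and has $\mathbf E_x|\Delta|^2$ locally bounded. Let $0<z\le2$. Suppose that as $|x|\to\infty$, for every $\delta>0$,*

$$|x|^{z-1}\mathbf E_x\Delta-b(\hat x)\to0,\qquad |x|^{z-2}\mathbf E_x\Delta\Delta^T-\Sigma(\hat x)\to0,\qquad |x|^{z-2}\mathbf E_x\big[|\Delta|^2;\,|\Delta|>\delta|x|\big]\to0,$$

*where $b$ and $\Sigma$ are Lipschitz and $\Sigma$ is positive definite. Then (5) holds.*

Note that the chain need not be reversible, and $b$ may point outwards in some directions.

**Proof.** Taylor expansion gives the hypothesis of Lemma 6, with

$$\mathcal A_\infty f\ =\ |y|^{1-z}\,b(\hat y)\cdot\nabla f+\tfrac12|y|^{2-z}\,{\rm tr}\big(\Sigma(\hat y)\nabla^2f\big).$$

On a connected annulus, this elliptic diffusion has a positive continuous killed transition density, which gives (A5). Finally, $F(x)=1+|x|^2$ satisfies $PF\le F+cF^{1-z/2}$. Concavity then gives $P(F^{z/2})\le F^{z/2}+c$, so (A3) holds with $\gamma=z$. ∎

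Now let $d\ge2$ and $r>0$, and suppose that $\pi\propto e^{-U}$, where $U\in C^1(\mathbf R^d)$ satisfies

$$\lim_{|x|\to\infty}|x|\,|\nabla U(x)-\nabla U_0(x)|=0,\qquad U_0(x)=(r+d)\log|x|+\phi(\hat x),\tag{11}$$

for an arbitrary $C^2$ function $\phi$ on the sphere. This includes t-distributions with any location and scale matrix, and their finite mixtures.

We also consider a version of the guided walk [13], with position $x$ and unit velocity $v$. It proposes $x+\ell v$ with $\ell$ uniform on $(0,2)$, accepts by the Metropolis rule, and replaces $v$ by $-v$ on rejection. It then redraws $v$ uniformly with probability $\min(1,s/|x|)$, where $x$ is the resulting position.

**Theorem 8.** *Under (11), the asymptotic formula (5) holds for $\pi$-a.e. starting state for each of the following algorithms. In (i) and (iii), $g$ is a positive, bounded, continuous, symmetric proposal density.*

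*(i) Random walk Metropolis where $g$ has finite variance, with $z=2$.*

*(ii) Hamiltonian Monte Carlo with standard Gaussian momenta, any fixed step size and any fixed number of leapfrog steps (including MALA), if $\nabla U$ is also Lipschitz, with $z=2$.*

*(iii) Random walk Metropolis where $g(w)\sim c|w|^{-d-z}$ as $|w|\to\infty$, for any $0<z<2$.*

*(iv) The Bouncy Particle sampler with unit speed and refresh rate $s/\max(1,|x|)$, for any $s>0$, with $z=1$.*

*(v) The above guided walk, for any $s>0$, with $z=1$.*

**Proof.** By (11), $U(Ry)-U(Re_1)\to U_0(y)-U_0(e_1)$ locally uniformly on $\mathbf R^d\setminus\{0\}$, and $x\cdot\nabla U(x)\to r+d$. Dominated convergence then gives (A1), with $m\propto e^{-U_0}$ and uniform velocities where relevant.

Assumption (A2) is standard in (i) and (iii), and is shown in [9] for (ii) and [7, Lemma 2] for (iv). For (v), consider the event that the first $k$ proposals are accepted and each is followed by a refresh. For large $k$ this gives a minorisation on any given ball.

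Write ${\rm acc}(x,w)=\min(1,e^{U(x)-U(x+w)})$. Since $|x||\nabla U(x)|$ is bounded, treating $|w|\le|x|/2$ and $|w|>|x|/2$ separately gives

$$|x|\,\big(1-{\rm acc}(x,w)\big)\ \le\ c_1|w|.\tag{12}$$

(i) Let $W\sim g$ have covariance $\Sigma$. By symmetry, (12) and dominated convergence,

$$|x|\,\mathbf E_x\Delta\ =\ -\mathbf E\big[W\,(W\cdot\nabla U_0(\hat x))^+\big]+o(1)\ =\ -\tfrac12\Sigma\nabla U_0(\hat x)+o(1).$$

The other conditions of Theorem 7 are immediate.

(ii) Let $\tau$ be the total integration time and $p$ the momentum. For $|p|\le|x|^{1/2}$, the gradient equals $\nabla U(x)+o(1/|x|)$ along the whole trajectory. Leapfrog is exact for a constant force. Hence the proposed increment is $\tau p-\frac12\tau^2\nabla U(x)+o(1/|x|)$, and the energy error is $(1+|p|)\,o(1/|x|)$. Larger momenta are negligible, since $p$ is Gaussian and $\nabla U$ is bounded. So Theorem 7 applies, with $\Sigma=\tau^2I$ and $b=-\frac12\tau^2\nabla U_0$.

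(iii) By symmetry, (12) and dominated convergence, the generators converge to

$$\mathcal A_\infty f(y)\ =\ c\ {\rm p.v.}\!\int\big[f(y+w)-f(y)\big]\,\min\big(1,e^{U_0(y)-U_0(y+w)}\big)\,|w|^{-d-z}\,dw.$$

On an annulus, the small jumps have the intensity of an isotropic stable process multiplied by $1-O(|w|)$, and the large jumps form a bounded perturbation. Well-posedness therefore follows from Girsanov's theorem (see also [17]), and Lemma 6 applies. From $\{1/2<|y|<3/2\}$, jumps into $\{2<|y|<3\}$ have intensity bounded below by a multiple of Lebesgue measure. The strong Markov property at such a jump gives (A5).

For (A3), let $F(x)=(R^2+|x|^2)^{\gamma/2}$ with $R\ge1$ and $0<\gamma<\min(z,1)$. Both

$$F(x+w)+F(x-w)-2F(x)\qquad\text{and}\qquad\big[F(x)-F(x+w)\big]\big(1-{\rm acc}(x,w)\big)$$

are at most a constant times $\min(R^{\gamma-2}|w|^2,|w|^\gamma)$. For the second expression, use $F(x)-F(x+w)\le R^{\gamma-2}|x||w|$ and (12). Integrating against $g$ gives $PF\le F+c_2R^{\gamma-z}$. Iterate $t$ times and take $R^z=|x|^z+t$.

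(iv), (v) Here (A3) holds because the speed is bounded. The generators converge to

$$\mathcal A_\infty f\ =\ v\cdot\nabla_yf+(v\cdot\nabla U_0(y))^+\big[f(y,v')-f(y,v)\big]+\frac s{|y|}\Big[\int f(y,w)\,\Psi(dw)-f(y,v)\Big],$$

where $\Psi$ is uniform on the sphere. In (iv), $v'$ is the reflection of $v$ in the contour of $U_0$, which is continuous since $\nabla U_0\ne0$. In (v), $v'=-v$. The jump rates are bounded on annuli, so Lemma 6 applies.

On an annulus the refresh rate is also bounded below. So for bounded times, the law of $Y$ dominates a multiple of that of a particle which only refreshes, at unit rate, until it leaves the annulus. That particle's positions at refresh times form a random walk whose step density is bounded below near $0$. Since the annulus is connected, after a fixed number of refreshes its position has density bounded below on a fixed ball, uniformly over starts on the unit sphere, and its velocity is uniform. This gives (A5). ∎

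The orders in (i), (iii) and for MALA were known in various special cases [6, 15]. For (iv) and (v), order $r$ was known for one-dimensional versions [19, 21, 24]. The constant $c_*$ can sometimes be computed explicitly.

**Remark.** In (i) and (ii), suppose $\phi$ is constant and $\Sigma=\tau^2I$. Then $|Y|$ is a Bessel process of dimension $-r$, run at speed $\tau^2$. Its hitting time of $0$ from $1$ has the law of $1/(2\tau^2G)$ with $G\sim{\rm Gamma}(1+r/2)$. Hence, for $\pi$-a.e. $x$,

$$\|P^n(x,\cdot)-\pi\|_{TV}\ \sim\ \frac{\bar\pi\big(\tau\sqrt{2n}\big)}{\Gamma(1+r/2)}.$$

**Remark.** For the one-dimensional process of [21, 24] on a t-distribution, (A1)–(A4) hold with $z=1$, and $\zeta$ is explicit. From radius $1$, it equals $1$ if the velocity points inwards. Otherwise it equals $2M-1$, where $\mathbf P(M>u)=u^{-r-1}$ for $u\ge1$. So (5) holds with $c_*=\frac12+\frac12\mathbf E(2M-1)^r$, which equals $2$ for the Cauchy target. This settles, for almost every starting state, the endpoint case left open in [24].

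## 5. A Renewal Computation.

We now prove the regeneration estimates used in Theorems 2 and 5.

**Lemma 9.** *If $\beta(t)=O(h(t))$ for a doubling rate $h$, then (2) and (3) hold.*

**Proof.** Let $\omega=\epsilon\pi(C)$ and $A_k=\{x:\mathbf P_x(\tau_*\le k)\ge\omega/2\}$. Since $\mathbf P_x(\tau_*\le k)\ge\epsilon Q^{k-1}(x,C)$, Markov's inequality gives $\pi(A_k^c)=O(h(k))$. Since $\pi N^n\le\pi$,

$$p_{n+k}\ \le\ p_n-\tfrac\omega2\,\pi N^n(A_k)\ \le\ (1-\tfrac\omega2)\,p_n+\tfrac\omega2\,\pi(A_k^c).\tag{13}$$

As in Proposition 1, this gives $p_n=O(h(n))$.

Stationarity reads $\pi=\omega\nu+\pi N$. Iterating gives the formula for $\pi$ in (2), and also $p_n-p_{n+1}=\omega q_n$. Since $q_n$ is monotone, it follows that $q_n=O(w_n)$, where $w_n:=h(n)/n$. This proves (2).

Next, for each $j$,

$$\int\sum_{k\ge0}\frac{\mathbf P_x(\tau_*>2^k)}{h(2^k)}\ \nu N^j(dx)\ \le\ \sum_{k\ge0}\frac{q_{2^k}}{h(2^k)}\ <\ \infty.$$

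So by the formula for $\pi$,

$$\mathbf P_x(\tau_*>n)=o(h(n))\qquad\text{for $\pi$-a.e. }x.\tag{14}$$

We next show that

$$\|\nu Q^n-\nu Q^{n-1}\|_{TV}=O(w_n).\tag{15}$$

Let $u_n$ be the probability of a regeneration at step $n$ when starting from $\nu$, with $u_0=1$ and $u_{-1}=0$. Set $\delta_n=u_n-u_{n-1}$. Decomposing at the last regeneration gives $\nu Q^n=\sum_{j\le n}u_{n-j}\,\nu N^j$. Hence the left side of (15) is at most $\sum_{j\le n}|\delta_{n-j}|\,q_j$. Taking total masses in the same decomposition shows that the generating functions satisfy $\hat\delta\,\hat q=1$.

Since $u_n\to\omega>0$, the renewal process is aperiodic, so $\hat q$ has no zero in the closed unit disc. Wiener's lemma then gives $\sum|\delta_n|<\infty$. The identity $\hat\delta'=-\hat q'\,\hat\delta^2$ says that

$$n\,\delta_n\ =\ -\sum_{j\le n}j\,q_j\,(\delta*\delta)_{n-j}.$$

Let $M_n=\max_{1\le i\le n}|\delta_i|/w_i$. For $j\le n/2$ we have $|(\delta*\delta)_{n-j}|\le cM_nw_n$. For $j>n/2$ we have $jq_j\le c\,nw_n$. Since $\sum_{j\le n}jq_j=o(n)$, we obtain $|\delta_n|/w_n\le o(1)M_n+O(1)$. So $M_n$ is bounded. Thus $\delta$ and $q$ are both summable and $O(w_n)$, which proves (15).

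Now decompose at the first regeneration. For any initial law $\lambda$,

$$\lambda Q^n\ =\ \lambda N^n+\mathbf P_\lambda(\tau_*\le n)\,\nu Q^n+\sum_{j=1}^n\mathbf P_\lambda(\tau_*=j)\,\big[\nu Q^{n-j}-\nu Q^n\big].\tag{16}$$

We claim that the last sum has norm $o(h(n))$, both when $\lambda=\pi$ and when $\lambda$ is a point mass satisfying (14). By (15), the terms with $j\le n/2$ contribute

$$O(w_n)\,\mathbf E_\lambda[\tau_*;\,\tau_*\le n]\ =\ o(nw_n)\ =\ o(h(n)).$$

For a point mass, the remaining terms are controlled by (14). For $\lambda=\pi$, they have $\mathbf P_\pi(\tau_*=j)=\omega q_{j-1}=O(w_n)$, while $\sum_{i\le n}\|\nu Q^i-\nu Q^n\|_{TV}=o(n)$ by ergodicity. This proves the claim.

Subtracting the two versions of (16), and using $p_n\nu Q^n=p_n\pi+o(h(n))$, we get

$$Q^n(x,\cdot)-\pi\ =\ p_n\pi-\pi N^n+o(h(n))$$

in total variation. Both $p_n\pi$ and $\pi N^n$ have mass $p_n$, so their distance is at most $p_n$. It is also at least $p_n\pi(A_k)-\pi N^n(A_k)$. For fixed $k$, the first inequality in (13) gives $\pi N^n(A_k)\le2k\,q_n=o(h(n))$. Since $\pi(A_k)\to1$ as $k\to\infty$, this proves (3). ∎

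## 6. An Absorption Computation.

It remains to show that stationarity forces the limit process to reach the origin. We use Lamperti's time change [18].

**Lemma 10.** *If $Y$ is a self-similar process as in (A4), and satisfies (A5) and (6), then $\mathbf P_y(\zeta<\infty)=1$ for all $y\in E$.*

**Proof.** Let $w(y)=|y|^{-z}$ and $A_t=\int_0^tw(Y_u)\,du$, and define

$$Kf(y)\ :=\ \mathbf E_y\int_0^\zeta e^{-A_t}f(Y_t)\,dA_t.$$

This sub-Markov kernel commutes with dilations. It describes $Y$ observed at the points of a Poisson process of intensity $dA_t$, so

$$\mathbf E_y\zeta\ =\ \mathbf E_y\int_0^\zeta|Y_t|^z\,dA_t\ =\ \sum_{k\ge1}\int|y'|^z\,K^k(y,dy').\tag{17}$$

We first show that the measure $m':=w\,m$ satisfies $m'K\le m'$. Let $G_t$ be the semigroup of $Y$. By (6), for any $\delta>0$,

$$m\ \ge\ \big[(1-e^{-\delta w})m\big]G_\delta+\big[e^{-\delta w}m\big]G_\delta.$$

Substitute this inequality repeatedly into its own last term. For continuous compactly supported $f\ge0$, we get

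$$m(f)\ \ge\ \int m(dy)\,\big(1-e^{-\delta w(y)}\big)\sum_{j\ge1}\mathbf E_y\Big[e^{-\delta\sum_{i=1}^{j-1}w(Y_{i\delta})}f(Y_{j\delta})\Big].$$

Replace $f$ by $wf$ and let $\delta\to0$. Fatou's lemma gives $m'(f)\ge m'(Kf)$, as required.

For a measure $\mu$ on $E$, write $\mu^{(u)}$ for its image under $y\mapsto uy$. By (A5) and scaling, $K(y,\cdot)\ge\mu^{(|y|)}$ for all $y$, where $\mu$ is a positive multiple of $\nu_0$. Define

$$H(y,\cdot):=K(y,\cdot)-\mu^{(|y|)},\qquad \xi:=\sum_{j\ge0}\mu H^j,\qquad \Lambda(b):=\int|y|^b\,\xi(dy).$$

Since $H(y,E)\le1-\mu(E)$, we have $\Lambda(0)\le1$. On the other hand, $m'\ge m'H+\int m'(dy)\,\mu^{(|y|)}$, and $H$ commutes with dilations. Iterating gives

$$m'\ \ge\ \int m'(dy)\,\xi^{(|y|)}.$$

Evaluate both sides on $\{|y|>1\}$. Since $m'(|y|>u)$ is proportional to $u^{-(r+z)}$, we obtain $\Lambda(r+z)\le1$.

The function $\Lambda$ is strictly convex on $[0,r+z]$, because $\xi\ge\mu$ and $\mu(|y|\ne1)>0$. As $0<z<r+z$, it follows that $\Lambda(z)<1$. Expanding $K^k$ according to the number of times the component $\mu^{(\cdot)}$ is used,

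$$\sum_{k\ge0}\int|y|^z\,\mu K^k(dy)\ =\ \sum_{i\ge1}\Lambda(z)^i\ <\ \infty.$$

By (17), the function $\varphi(y):=\mathbf P_y(\zeta<\infty)$ therefore equals $1$ for $\mu$-a.e. $y$. It is invariant under dilations, so $\varphi\ge K\varphi\ge\mu(E)>0$ everywhere. But Lévy's zero-one law gives $\varphi(Y_n)\to0$ a.s. on $\{\zeta=\infty\}$. Hence that event has probability zero. ∎
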